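# RECURSIVE STOCHASTIC ALGORITHMS FOR GLOBAL OPTIMIZATION OF CRITICAL AND SUPERCRITICAL SOBOLEV FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gelfand–Mitter algorithm $X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k$, with $a_k=A/k$ and $b_k^2=B/(k\log\log k)$, is studied for a continuous coercive function $U$ on $\mathbb R^d$ whose gradient is only locally $p$-integrable, $p>2$. The ratio $B/A$ exceeds twice the critical depth of $U$, and the Gaussian vector $W_k$ is independent of $\xi_k$ and the past. On compact sets the errors have polynomially decaying conditional bias and conditional second moments $O(k^{-\alpha})$, where $\alpha>-\min(1,p/d)$. For $p\ge d$, which includes the critical case $p=d\ge3$, the law of $X_k$ given that the iterates are bounded is shown to merge in total variation with the Gibbs measures. For $2<p<d$, merging holds up to an error that vanishes as the starting index tends to infinity. This requires that the initial law have a density and that, outside a ball, $\nabla U$ be locally bounded with uniformly positive radial component. Examples in every dimension $d\ge2$ show that the thresholds $p=d$, $p=2$, and $\alpha=-p/d$ cannot be lowered. The endpoints $p=2$ and $\alpha=-p/d$ remain open.

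**Key words.** global optimization, simulated annealing, stochastic gradient algorithms, singular drift, Sobolev functions

**AMS subject classifications.** 62L20, 65K10, 90C26, 60J60

## 1. Introduction.

This paper concerns the search for a global minimum of a nonsmooth function $U$ on $\mathbb R^d$ by the algorithm

$$X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k. \tag{1.1}$$

Here $\xi_k$ is the error in a measurement of the gradient, and $W_k$ is a standard Gaussian vector, added so that the iterates can leave local minima. Gelfand and Mitter [1] took $a_k=A/k$ and $b_k^2=B/(k\log\log k)$. They proved convergence in probability to the global minima when $U$ is $C^2$ and satisfies several conditions at infinity, $\{X_k\}$ is tight, and $B/A$ exceeds a constant $C_0$. Their work builds on Kushner [2] and on the analysis of the annealing diffusion by Chiang, Hwang, and Sheu [3].

Most later work keeps $U$ smooth. For the diffusion, Holley, Kusuoka, and Stroock [4] found the optimal constant on compact manifolds. In our normalization it is $2c_*$, where $c_*$ is the critical depth. Fournier and Tardif [5] obtained the same constant on $\mathbb R^d$ under very weak growth conditions. For the algorithm, Pelletier [6] obtained rates of convergence. Tang and Zhou [7] reached the constant $2c_*$ for Morse functions with exact, globally Lipschitz gradients. Bras and Pagès [8] proved convergence in total variation for $C^3$ functions with nondegenerate minima and a large cooling constant.

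Irregular gradients have been studied at a fixed temperature or over a finite time. Johnston, Lytras, Makras, and Sabanis [9] allow discontinuous gradients under a one-sided Lipschitz condition. Bencheikh and Jourdain [10] estimate the error of the Euler scheme for bounded measurable drifts. Jourdain and Menozzi [11] treat a scheme with a cutoff for drifts in $L^p$, $p>d$. The exponent $p=d$ is called critical because, for $p\le d$, the drift is no longer of lower order than the noise on small scales. We know of no published convergence theorem for (1.1) that assumes only Sobolev regularity of $U$.

Our main concern is the range $2<p\le d$, with no cutoff or smoothing in the algorithm. Let $U$ be continuous and coercive, and let $B/A>2c_*$. Under the error conditions of §2 we show the following.

- At the critical exponent $p=d\ge3$, the algorithm succeeds from every initial condition, on the event that it is bounded.
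- For $2<p<d$, a bounded run can fail. However, let the algorithm be started at index $n$ outside a set of volume $O(n^{-\kappa})$. Its limiting error in total variation is then $O(n^{-\kappa})$ plus a multiple of the probability of leaving a fixed ball. The exponent 2 does not depend on the dimension.
- For $d\ge2$, a late start no longer ensures success if $p<2$, or if $p<d$ and the error variance may grow like a power of $k$ greater than $p/d$.

The theorem of [1] is recovered in §4. The constant $2c_*$ comes from [4] and is not claimed as new.

The proof compares (1.1) with a clipped algorithm, the clipped algorithm with a diffusion, and that diffusion with a reversible one. The middle comparison follows the heat kernel expansion of [10]. The other two are changes of measure, whose costs are reduced to expectations under the reversible diffusion. That square integrability suffices under a reversible law is familiar from the theory of distorted Brownian motion [12]. To keep the errors $\xi_k$ from steering the iterates onto singularities, we use weights constructed by Rubio de Francia's iteration [13]. In the critical case we show that imitating a driftless walk costs only $o(\log k)$ in relative entropy, which is too little to sustain a trap. The localization on a torus is taken from [5].

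The main theorem is stated in §2 and reduced to two lemmas, which are proved in §3. Section 4 gives a boundedness criterion and its consequences. Section 5 contains the examples.

## 2. Main result.

We consider

$$X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k, \tag{2.1}$$

where the gains are positive and, for large $k$,

$$a_k=\frac Ak,\qquad b_k^2=\frac{B}{k\log\log k},\qquad \lambda_k:=\frac{a_k}{b_k^2}=\frac AB\log\log k .$$

The following conditions involve constants $p,\alpha,\beta$.

**(A1)** $U$ is continuous, $\min U=0$, $U(x)\to\infty$ as $|x|\to\infty$, and $U\in W^{1,p}_{\rm loc}(\mathbb R^d)$. The symbol $\nabla U$ denotes any everywhere finite Borel version of the weak gradient.

**(A2)** There is a filtration $\{\mathcal F_k\}$ such that $X_k$ is $\mathcal F_k$-measurable and $\xi_k,W_k$ are $\mathcal F_{k+1}$-measurable. For every compact $K$ there is an $L$ such that

$$E\{|\xi_k|^2\mid\mathcal F_k\}\le La_k^\alpha,\qquad |E\{\xi_k\mid\mathcal F_k\}|\le La_k^\beta\qquad\text{on }\{X_k\in K\}. \tag{2.2}$$

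The vector $W_k$ is standard Gaussian and independent of $\mathcal G_k=\sigma(\mathcal F_k,\xi_k)$.

In [1], $W_k$ need only be independent of $\mathcal F_k$. That is not enough when $\nabla U$ is determined only almost everywhere, since tiny errors could then round every iterate into a null set. For $C^2$ functions we return to the weaker condition in Theorem 3(iii).

Let $\Phi(x,y)$ be the infimum, over continuous paths from $x$ to $y$, of the maximum of $U$ along the path. The *critical depth* is

$$c_*=\sup_{x,y}\,\big(\Phi(x,y)-U(x)-U(y)\big)\ge0 .$$

Let $\pi_k$ be the probability measure on $\{U\le1\}$ with density proportional to $e^{-2\lambda_kU}$. Then $\pi_k\{U>\varepsilon\}\to0$ for every $\varepsilon>0$. If the Gibbs measures on all of $\mathbb R^d$ exist, their total variation distance from $\pi_k$ tends to zero. We write $\mathcal L$ for a law, $\|\mu\|=\sup_{|f|\le1}|\mu(f)|$, and $|\Lambda|$ for the Lebesgue measure of a set $\Lambda$.

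For comparison we recall the main theorem of [1]. Its constant $C_0$ is at least $3c_*$; see the end of §4.

**THEOREM 1 [1].** *Let $U$ be $C^2$ with $\min U=0$. Assume that $U$ and $|\nabla U|$ tend to infinity at infinity, that $|\nabla U|^2-\Delta U$ is bounded below, and that*

$$\liminf_{|x|\to\infty}\Big\langle \frac{\nabla U(x)}{|\nabla U(x)|},\frac x{|x|}\Big\rangle>\Big(\frac{4d-4}{4d-3}\Big)^{1/2}.$$

*Assume that the Gibbs measures on $\mathbb R^d$ exist and converge weakly to $\pi$ at zero temperature. Let (2.2) hold with $\alpha>-1$ and $\beta>0$, let $W_k$ be independent of $\mathcal F_k$, and let $\{X_k\}$ be tight, uniformly for $X_0$ in compact sets. If $B/A>C_0$, then $Ef(X_k)\to\pi(f)$ for bounded continuous $f$, uniformly for $X_0$ in compact sets.*

Our main result is the following.

**THEOREM 2.** *Assume* (A1) *and* (A2), *with*

$$p>2,\qquad \alpha>-\min(1,p/d),\qquad\beta>0,\qquad B/A>2c_* . \tag{2.3}$$

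(i) *If $p\ge d$, then $\|\mathcal L(X_k\mid\Gamma)-\pi_k\|\to0$ for every event $\Gamma\in\mathcal F_\infty$ of positive probability on which $\{X_k\}$ is bounded.*

(ii) *In every dimension there is a $\kappa=\kappa(d,p,\alpha,\beta)>0$ with the following property. For each $R$ there are a constant $c$ and Borel sets $\Lambda_n$, with $|\Lambda_n|\le cn^{-\kappa}$, such that for every $n\ge1$*

$$\limsup_{k\to\infty}\|\mathcal L(X_k)-\pi_k\|\le cn^{-\kappa}+2P\{X_n\in\Lambda_n\}+4P\Big\{\sup_{k\ge n}|X_k|>R\Big\}.$$

*Here* (2.1) *and* (A2) *are needed only for $k\ge n$. The sets and the constant do not depend on the initial condition, and depend on the errors only through the constants in* (2.2).

*Remark.* Starting at index $n$ amounts to using the shifted gains $a_{k+n},b_{k+n}$. The boundedness requirements in both parts are addressed in §4.

We first treat periodic functions. Let $\mathbb T$ be the quotient of $\mathbb R^d$ by a cubic lattice. Let $V\in W^{1,p}(\mathbb T)$ be continuous, with $\min V=0$ and critical depth $c_*(V)<B/(2A)$ on $\mathbb T$. By the *periodic algorithm* we mean (2.1) on $\mathbb T$, with $V$ in place of $U$ and with one constant $L$ in (2.2). Let $\bar\pi_k$ be the probability measure on $\mathbb T$ proportional to $e^{-2\lambda_kV}dx$.

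In §§2–4, $c$ denotes a constant, and $\varepsilon_{n,k}$ denotes deterministic numbers that tend to zero as $k\to\infty$ for each fixed $n$. Both may change from line to line. They never depend on the initial condition, and they depend on the errors only through the constants in (2.2).

**LEMMA 1.** *Let $p,\alpha,\beta$ satisfy* (2.3). *There are $\kappa=\kappa(d,p,\alpha,\beta)>0$ and deterministic Borel sets $\Lambda_n\subset\mathbb T$, with $|\Lambda_n|\le cn^{-\kappa}$, such that every periodic algorithm satisfies, on $\{X_n\notin\Lambda_n\}$,*

$$\|\mathcal L(X_k\mid\mathcal F_n)-\bar\pi_k\|\le cn^{-\kappa}+\varepsilon_{n,k},\qquad P\Big\{\sup_{k\ge n}a_k|\nabla V(X_k)|>1\,\Big|\,\mathcal F_n\Big\}\le cn^{-\kappa}.$$

**LEMMA 2.** *If in addition $p\ge d$, then*

$$P\{X_l\in\Lambda_l\text{ for all }n\le l\le N\mid\mathcal F_n\}\le\varepsilon_{n,N}.$$

*Proof of Theorem 2.* Consider first the periodic algorithm with $p\ge d$. For $n\le n'\le N\le k$, condition at the first $l\in[n',N]$ for which $X_l\notin\Lambda_l$. The two lemmas bound $\|\mathcal L(X_k\mid\mathcal F_n)-\bar\pi_k\|$ by

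$$2\varepsilon_{n',N}+c(n')^{-\kappa}+\max_{n'\le l\le N}\varepsilon_{l,k}.$$

Let $k$, then $N$, and then $n'$ tend to infinity. This gives

$$\|\mathcal L(X_k\mid\mathcal F_n)-\bar\pi_k\|\le\varepsilon_{n,k}\qquad(p\ge d). \tag{2.4}$$

Now fix $R$ and choose $H>1+\max_{|x|\le R}U(x)$. Take a half-open cube $D$ whose interior contains $\{U\le H\}$. Let $V$ be the periodic extension of $\min(U,H)$ from $D$, with $\nabla V=\nabla U\,1_{\{U<H\}}$ on $D$.

We have $V\le\min(U,H)$ on all of $\mathbb R^d$. Projecting paths onto $\mathbb T$ therefore shows that $\Phi_V(x,y)\le\min(\Phi(x,y),H)$ for $x,y\in D$. So $\Phi_V(x,y)-V(x)-V(y)$ is at most $c_*$ if $U(x),U(y)\le H$, and at most zero otherwise. Thus $c_*(V)\le c_*$. Identifying $\mathbb T$ with $D$, we also have $\|\bar\pi_k-\pi_k\|=2\bar\pi_k\{V>1\}\to0$.

Let $\hat X$ be the periodic algorithm started at index $n$ from $X_n$, with errors

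$$\hat\xi_k=\xi_k\,1\Big\{\max_{n\le j\le k}|X_j|\le R\Big\}.$$

It coincides with $X$ on the event $\Omega_{n,R}=\{\sup_{k\ge n}|X_k|\le R\}$. Hence

$$\|\mathcal L(X_k)-\pi_k\|\le2P(\Omega_{n,R}^c)+\|\mathcal L(\hat X_k)-\bar\pi_k\|+\varepsilon_{n,k}. \tag{2.5}$$

Since $P\{\hat X_n\in\Lambda_n\}\le P\{X_n\in\Lambda_n\}+P(\Omega_{n,R}^c)$, Lemma 1 gives (ii).

For (i), let $\varepsilon>0$. Choose $R$ with $P(\Gamma\setminus\Omega_{0,R})<\varepsilon$, and then $n$ and $\Gamma'\in\mathcal F_n$ with $P(\Gamma\triangle\Gamma')<\varepsilon$. Replace $X$ by $\hat X$, replace $\Gamma$ by $\Gamma'$, and apply (2.4). For $|f|\le1$ we obtain

$$|E\{(f(X_k)-\pi_k(f))1_\Gamma\}|\le4\varepsilon+\varepsilon_{n,k}.$$

This proves (i). □

## 3. Proof of Lemmas 1 and 2.

We begin with some conventions.

*Exponents.* Decreasing $\alpha$ and $\beta$ weakens (2.2), so we assume $\alpha\le0$ and $\beta\le\min(1/4,(1+\alpha)/2)$. Put $\delta=\beta/2$. By (2.3) we can choose $1<q_0<q<p/2$ with $\alpha>-2q_0/d$. Put $\gamma=\max(2,d/q_0)$. Then $-\alpha\gamma<2$, so there is an $\varepsilon_0>0$ with

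$$(\varepsilon_0-\alpha/2)(\gamma-2)<1+\alpha. \tag{3.1}$$

*Truncation of the errors.* Let $\rho_k=k^{\varepsilon_0-(1+\alpha)/2}$. For $k\ge n$, replace $\xi_k$ by zero whenever $a_k|\xi_k|>\rho_k$. By Chebyshev's inequality, this alters the trajectory with conditional probability at most $cn^{-2\varepsilon_0}$. It changes $E\{\xi_k\mid\mathcal F_k\}$ by at most $La_k^{1+\alpha}/\rho_k\le ca_k^\beta$. At this cost we assume throughout the section that $a_k|\xi_k|\le\rho_k$.

*Changes of measure.* Let $u_k$ be $\mathcal F_k$-measurable and vanish outside a fixed finite range of $k$. Define

$$\frac{dQ}{dP}=\exp\sum_k\Big(\langle u_k,W_k\rangle-\tfrac12|u_k|^2\Big). \tag{3.2}$$

The $k$th factor has conditional mean one given $\mathcal G_k$, so $Q$ is a probability measure. Under $Q$, the vector $W_k'=W_k-u_k$ is standard Gaussian and independent of $\mathcal G_k$. The conditional law of $\xi_k$ given $\mathcal F_k$ is unchanged.

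*Blocks.* Put $t_k=\sum_{j<k}b_j^2$. Given $\nu\in(0,1/2]$, let $m^+=m+\lceil m^{1-\nu}\rceil$, and call $[m,m^+]$ a block. On it we write

$$a=a_m,\quad b=b_m,\quad\lambda=\lambda_m,\quad M=m^{\nu/4},\quad h=t_{m^+}-t_m\sim Am^{-\nu}/\lambda .$$

The gains vary by a factor $1+o(1)$ over the block, and $\lambda M\sqrt h\to0$. Summing over either one of the indices $j<k$ in the block, we have

$$\sum a(t_k-t_j)^{-1/2}\le c\lambda\sqrt h,\qquad\sum a(t_k-t_j)^{-1}\le c\lambda\log m. \tag{3.3}$$

Let $n_0=n$ and $n_{i+1}=n_i^+$. Since $n_i^{-\nu}$ is comparable to the sum of $1/k$ over the $i$th block,

$$\sum_in_i^{-\nu}=\infty,\qquad\sum_in_i^{-\nu-\varepsilon}\le c_\varepsilon n^{-\varepsilon}\quad(\varepsilon>0). \tag{3.4}$$

A *clipped recursion* on the block is one of the form

$$X_{k+1}=Z_k+b_kW_k,\qquad Z_k=X_k-a_k(F(X_k)+\xi_k),$$

where $F$ is a Borel vector field on $\mathbb T$ with $|F|\le M$. Its *associated diffusion* is

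$$dY'(t)=-\lambda_kF(Y'(t))\,dt+dW(t),\qquad t_k\le t<t_{k+1},$$

where $W(\cdot)$ is a Wiener process. By Girsanov's theorem this equation is well posed in law. Finally, $G_v$ denotes convolution with the centered Gaussian density of covariance $vI$.

Three further lemmas are needed. In the first two, the meaning of "$m$ large" does not depend on $F$ or $g$.

**LEMMA 3.** *Consider a clipped recursion, and let $\mu_t$ be the law at time $t$ of the associated diffusion started from $X_m$ at time $t_m$. For $m$ large and $m\le k\le m^+$,*

$$\|\mathcal L(X_k\mid\mathcal F_m)-\mu_{t_k}\|\le m^{-\delta}.$$

**LEMMA 4.** *Fix $s>q_0$. Every nonnegative Borel function $g\in L^s(\mathbb T)$ has a Borel majorant $w:\mathbb T\to[0,\infty]$, with $\|w\|_s\le2\|g\|_s$, such that for $m$ large every clipped recursion satisfies*

$$E\Big\{\sum_{k=m+1}^{m^+}w(X_k)\,\Big|\,\mathcal G_m\Big\}\le2\sum_{k=m+1}^{m^+}G_{t_k-t_m}w(Z_m), \tag{3.5}$$

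$$E\Big\{\sum_{k=m}^{m^+}w(X_k)\,\Big|\,\mathcal F_m\Big\}\le c\,(m^+-m)\,w(X_m). \tag{3.6}$$

Choose smooth functions $V_k$ with $\|V_k-V\|_\infty+\|\nabla V_k-\nabla V\|_2\le2^{-k}$, and let

$$dY(t)=-\lambda_k\nabla V_k(Y(t))\,dt+dW(t),\qquad t_k\le t<t_{k+1}.$$

Subscripts $n,z$ indicate that $Y(t_n)=z$.

**LEMMA 5.** *For $n$ large, $k\ge n$, $t\in[t_k,t_{k+1}]$, and Borel $g\ge0$,*

$$\int_{\mathbb T}E_{n,z}\,g(Y(t))\,dz\le(\log k)^c\|g\|_1,\qquad\sup_z\|\mathcal L_{n,z}(Y(t_k))-\bar\pi_k\|\le\varepsilon_{n,k}.$$

These are proved in §§3.1–3.3. We first deduce Lemmas 1 and 2.

*Proof of Lemma 1.* By enlarging $c$ we may assume that $n$ is large. Take $\nu=\delta/2$ and form the blocks $[n_i,n_{i+1}]$ with $n_0=n$. Put

$$F_i=\nabla V\,1\{|\nabla V|\le n_i^{\nu/4}\},\qquad g_i=|\nabla V-F_i|^2 .$$

Let $w_i$ be the majorant of $g_i$ from Lemma 4, with $s=q$. Since $\nabla V\in L^p$,

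$$\|g_i\|_1\le\|w_i\|_1\le c\|g_i\|_q\le cn_i^{-5\kappa_1},\qquad 5\kappa_1:=\frac\nu4\Big(\frac pq-2\Big)>0 .$$

Define

$$\Psi_n(z)=E_{n,z}\sum_{i\ge0}\Big[\lambda_{n_i}n_i^{-\nu}w_i(Y(t_{n_i}))+\sum_{k=n_i}^{n_{i+1}-1}\lambda_k^2\int_{t_k}^{t_{k+1}}|\nabla V_k-F_i|^2(Y(t))\,dt\Big].$$

By Lemma 5 and (3.4),

$$\int_{\mathbb T}\Psi_n\,dz\le c\sum_i(\log n_i)^cn_i^{-\nu-5\kappa_1}\le cn^{-4\kappa_1}.$$

Set $\Lambda_n=\{\Psi_n>n^{-3\kappa_1}\}$, so that $|\Lambda_n|\le cn^{-\kappa_1}$.

From now on we condition on $\mathcal F_n$, with $X_n=z\notin\Lambda_n$. Fix $N\ge n$, and let $n_I\le N<n_{I+1}$. Define $Q$ by (3.2) with

$$u_k=\frac{a_k}{b_k}(\nabla V-F_i)(X_k),\qquad n_i\le k<n_{i+1},\quad i\le I .$$

Under $Q$, the process on the $i$th block is a clipped recursion with field $F_i$ and noise $W'_k$. Let $Y'$ be the concatenation of the associated diffusions, started from $z$.

Put $\mathbf X=(X_{n_0},\dots,X_{n_I},X_N)$, and let $\mathbf Y,\mathbf Y'$ be the vectors of values of $Y,Y'$ at the corresponding times. Applying Lemma 3 to one block after another gives

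$$\|\mathcal L_Q(\mathbf X)-\mathcal L(\mathbf Y')\|\le\sum_in_i^{-\delta}\le cn^{-\nu}.$$

By Girsanov's theorem, the relative entropy of the law of $Y$ with respect to that of $Y'$ on $[t_n,t_N]$ is at most $\Psi_n(z)/2$. Pinsker's inequality then yields

$$\|\mathcal L_Q(\mathbf X)-\mathcal L(\mathbf Y)\|\le cn^{-\nu}+n^{-\kappa_1}. \tag{3.7}$$

It remains to compare $Q$ with $P$. Let $S_i$ be the sum of $|u_k|^2=\lambda_ka_kg_i(X_k)$ over $n_i\le k<n_{i+1}$, and let $S=\sum_{i\le I}S_i$. By (3.6),

$$E_Q\{S_i\mid\mathcal F_{n_i}\}\le c\lambda_{n_i}n_i^{-\nu}w_i(X_{n_i}).$$

Put $J_i=\sum_{l\le i}\lambda_{n_l}n_l^{-\nu}w_l(X_{n_l})$. Since $J_I$ is a function of $\mathbf X$, (3.7) and Markov's inequality for $\mathbf Y$ give

$$Q\{J_I>n^{-2\kappa_1}\}\le cn^{-\nu}+2n^{-\kappa_1}.$$

Since $J_i$ is $\mathcal F_{n_i}$-measurable, we also have $E_Q\sum_iS_i1\{J_i\le n^{-2\kappa_1}\}\le cn^{-2\kappa_1}$. Consequently, with $x=n^{-\kappa_1}$,

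$$Q\{S>x\}\le c(n^{-\nu}+n^{-\kappa_1}).$$

Now $dP/dQ=\exp(-\sum_k\langle u_k,W_k'\rangle-S/2)$. Stop the martingale in the exponent just before $\sum|u_k|^2$ exceeds $x$. The stopped martingale has second moment at most $x$, and so

$$\|P-Q\|=2E_Q\Big(1-\frac{dP}{dQ}\Big)^+\le2Q\{S>x\}+2\sqrt x+x. \tag{3.8}$$

None of these bounds depends on $N$. The first assertion follows from (3.7), (3.8), and Lemma 5, with $\kappa=\min(\nu,\kappa_1/2,2\varepsilon_0)$.

On $\{S\le x\}$ we have $a_k|\nabla V(X_k)|\le b_k+a_kk^{\nu/4}\le1$ for $n\le k\le N$. The second assertion follows from (3.8) on letting $N\to\infty$. □

*Proof of Lemma 2.* We now use blocks with $\nu=\min(1/2,\kappa/d)$. Fix a large $m$ and condition on $\mathcal F_m$. Define $Q$ by (3.2) with $u_k=a_k\nabla V(X_k)/b_k$ for $m<k<m^+$. Under $Q$, the process on the block is a clipped recursion with $F=0$ and initial point $X_m-a_m\nabla V(X_m)$. Its associated diffusion is a Wiener process. By Lemma 3,

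$$Q\{X_{m^+}\in\Lambda_{m^+}\}\le m^{-\delta}+ch^{-d/2}m^{-\kappa}\le\tfrac12 . \tag{3.9}$$

Let $w$ be the majorant of $|\nabla V|^2$ from Lemma 4, with $s=p/2$. By (3.5), the relative entropy of $Q$ with respect to $P$ satisfies

$$\mathcal H=\tfrac12E_Q\sum_k|u_k|^2\le c\lambda^2\sup_z\int_{\mathbb R^d}\mathcal K(y)w(z+y)\,dy,$$

where $\mathcal K$ is the kernel of $b^2\sum_{k=m+1}^{m^+}G_{t_k-t_m}$.

Put $r=d(1-2/p)$. Then $r>0$, and $r\ge d-2$ because $p\ge d$. For $v\le1$, the kernel of $G_v$ is therefore at most $c(v+|y|^2)^{-1-r/2}e^{-|y|^2/4}$. Summation gives

$$\mathcal K(y)\le c\,(b+|y|)^{-r}e^{-|y|^2/4}.$$

The exponent conjugate to $p/2$ is $d/r$. Hölder's inequality for the measure $e^{-|y|^2/4}dy$ gives

$$\mathcal H\le c\lambda^2\Big(\int\frac{e^{-|y|^2/4}}{(b+|y|)^d}\,dy\Big)^{1-2/p}\|w\|_{p/2}\le c(\log\log m)^2(\log m)^{1-2/p}=o(\log m).$$

Every event $\Gamma$ satisfies $Q(\Gamma)\log(1/P(\Gamma))\le\mathcal H+\log2$. By (3.9), for large $m$,

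$$P\{X_{m^+}\notin\Lambda_{m^+}\mid\mathcal F_m\}\ge\tfrac14e^{-2\mathcal H}\ge m^{-\nu}.$$

Start the blocks and the truncation of the errors at any large $n_0\ge n$. The probability in the lemma is then at most

$$cn_0^{-2\varepsilon_0}+\prod_{i:\,n_{i+1}\le N}(1-n_i^{-\nu}).$$

By (3.4) the product tends to zero as $N\to\infty$. Since $n_0$ is arbitrary, the lemma follows. □

### 3.1. Proof of Lemma 3.

As in [10], we expand both laws around the heat kernel. For $|f|\le1$ and $0<v<v'$, we use the standard bounds

$$|D^iG_vf|\le cv^{-i/2}\quad(i\le2),\qquad|D^i(G_{v'}-G_v)f|\le c(v'-v)^{1/4}v^{-i/2-1/4}\quad(i\le1). \tag{3.10}$$

Fix $k>m$ and put $f_j=G_{t_k-t_j}f$. Since $W_j$ is independent of $\mathcal G_j$,

$$E\{f_{j+1}(X_{j+1})\mid\mathcal G_j\}=f_j(Z_j). \tag{3.11}$$

Thus, conditionally on $\mathcal F_m$,

$$Ef(X_k)=f_m(X_m)+\sum_{j=m}^{k-1}E\{f_j(Z_j)-f_j(X_j)\}.$$

Taylor's formula, with (2.2), (3.10), and (3.3), turns this into

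$$Ef(X_k)=f_m(X_m)-\sum_{j=m}^{k-1}a_jE\langle\nabla f_j,F\rangle(X_j)+O\big(\lambda a^\beta+\lambda(aM^2+a^{1+\alpha})\log m\big). \tag{3.12}$$

The remainder is $o(m^{-\delta})$.

Let $\lambda(u)=\lambda_j$ on $[t_j,t_{j+1})$. Itô's formula, extended to bounded Borel $f$ by a monotone class argument, gives

$$\mu_t(f)=G_{t-t_m}f(X_m)-\int_{t_m}^t\lambda(u)\,\mu_u\big(\langle\nabla G_{t-u}f,F\rangle\big)\,du. \tag{3.13}$$

Subtract two instances of (3.13) and use (3.10). For $t_m<t<t'\le t_{m^+}$,

$$\|\mu_{t'}-\mu_t\|\le c(t'-t)^{1/4}\big((t-t_m)^{-1/4}+\lambda Mh^{1/4}\big)\le c(t'-t)^{1/4}(t-t_m)^{-1/4}.$$

Hence $\|\mu_u-\mu_{t_j}\|\le cb^{1/2}(u-t_m)^{-1/4}$ for $t_j<u<t_{j+1}$. For $j=m$ this bound is trivial.

In (3.13) with $t=t_k$, replace $u$ by $t_j$ on each interval $[t_j,t_{j+1})$. The error is at most

$$c\lambda Mb^{1/2}\int_{t_m}^{t_k}\Big((t_k-u)^{-3/4}+(t_k-u)^{-1/2}(u-t_m)^{-1/4}\Big)du\le c\lambda Mb^{1/2}h^{1/4}=o(m^{-\delta}).$$

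Since $\lambda_j(t_{j+1}-t_j)=a_j$, the laws $\mu_{t_j}$ satisfy (3.12) as well, with remainder $o(m^{-\delta})$.

Let $D^*$ be the maximum of $\|\mathcal L(X_k\mid\mathcal F_m)-\mu_{t_k}\|$ over the block. Subtracting the two identities and using (3.3), we find

$$D^*\le c\lambda M\sqrt h\,D^*+o(m^{-\delta}).$$

The lemma follows because $\lambda M\sqrt h\to0$. □

### 3.2. Proof of Lemma 4.

We choose a majorant that controls its own Gaussian averages, even after a displacement.

Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator on periodic functions, and let $K$ be its norm on $L^{s/q_0}(\mathbb T)$. Following [13], define

$$w^{q_0}=\sum_{i\ge0}(2K)^{-i}\mathcal M^i(g^{q_0}).$$

Then $w\ge g$, $\|w\|_s\le2\|g\|_s$, and $\mathcal M(w^{q_0})\le2Kw^{q_0}$ everywhere.

The Gaussian density of covariance $2vI$ centered at $y$ has a radially nonincreasing majorant with integral at most $c(1+|y|/\sqrt v)^d$. Hence $G_{2v}(w^{q_0})(x+y)\le c(1+|y|/\sqrt v)^d\mathcal M(w^{q_0})(x)$. By Jensen's inequality, for $i\le2$,

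$$|D^iG_vw(x+y)|\le cv^{-i/2}G_{2v}w(x+y)\le cv^{-i/2}(1+|y|/\sqrt v)^{d/q_0}\,w(x).$$

Use Taylor's formula when $|y|\le\sqrt v$, and estimate each term separately otherwise. This gives

$$|G_vw(x+y)-G_vw(x)-\langle\nabla G_vw(x),y\rangle|\le c\Big(\frac{|y|^2}v+\frac{|y|^\gamma}{v^{\gamma/2}}\Big)w(x).$$

Take $x=X_j$, $y=-a_j(F(X_j)+\xi_j)$, and $v=t_k-t_j\ge b^2/2$. For large $m$ we have $aM\le b\le\rho_m$, and also $a_j|\xi_j|\le\rho_j\le c\rho_m$. Therefore

$$E\{G_vw(Z_j)\mid\mathcal F_j\}\le G_vw(X_j)+\theta_{j,k}\,w(X_j), \tag{3.14}$$

where

$$\theta_{j,k}=ca\Big[Mv^{-1/2}+\big(aM^2+a^{1+\alpha}(\rho_m/b)^{\gamma-2}\big)v^{-1}\Big].$$

Now $\rho_m/b=m^{\varepsilon_0-\alpha/2+o(1)}$. By (3.1) and (3.3), $\max_j\sum_k\theta_{j,k}\le\frac12$ for large $m$.

Condition on $\mathcal G_m$. Since $G_vw$ is bounded, $Ew(X_k)$ is finite for $k>m$. By (3.11) with $f=w$, and by (3.14),

$$Ew(X_k)\le G_{t_k-t_m}w(Z_m)+\sum_{j=m+1}^{k-1}\theta_{j,k}\,Ew(X_j).$$

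Summing over $k$ proves (3.5). Applying (3.14) with $j=m$ to the right side of (3.5), and using $G_vw\le cw$, proves (3.6). □

### 3.3. Proof of Lemma 5.

This is the spectral gap argument of [4], applied to the smooth approximations of $V$.

Let $\tilde\pi_k$ be the probability density proportional to $e^{-2\lambda_kV_k}$. Then $\|\tilde\pi_k-\bar\pi_k\|\to0$, and

$$(\log k)^{-c}\le\tilde\pi_k\le(\log k)^c,\qquad\tilde\pi_k/\tilde\pi_{k+1}\le e^{\eta_k},\qquad\eta_k=\frac c{k\log k}.$$

On $[t_k,t_{k+1}]$ the diffusion is reversible for $\tilde\pi_k$. Its density relative to $\tilde\pi_k$ thus evolves by a Markov semigroup, and the supremum of that density does not increase. Start from Lebesgue measure, and note that $\sum_{j=n}^k\eta_j\le c\log\log k$. The first assertion follows.

For the second we use [4, Theorem 1.14 and Remark 1.16], in the form quoted in [5, Lemma 12]. *If $\tilde V$ is smooth on $\mathbb T$ with minimum zero, and $\mu$ is the probability measure proportional to $e^{-2\lambda\tilde V}dx$, then for all $\lambda>0$ and $\phi\in C^1(\mathbb T)$,*

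$$\operatorname{Var}_\mu\phi\le c(\tilde V)(1+\lambda)^{5d-2}e^{2\lambda c_*(\tilde V)}\int|\nabla\phi|^2d\mu .$$

Apply this to $\tilde V=V_l-\min V_l$ for one large $l$. We have $c_*(\tilde V)\le c_*(V)+3\|\tilde V-V\|_\infty$. Replacing $\tilde V$ by $V_k$, $k\ge l$, multiplies the constant by at most $\exp(2\lambda\operatorname{osc}(V_k-V_l))$. Since $2c_*(V)<B/A$, there is a $\vartheta<1$ such that, for large $k$,

$$\operatorname{Var}_{\tilde\pi_k}\phi\le(\log k)^\vartheta\int|\nabla\phi|^2d\tilde\pi_k .$$

Let $\chi_k$ be the variance under $\tilde\pi_k$ of the density of $Y(t_k)$ relative to $\tilde\pi_k$. The transition density over $[t_n,t_{n+1}]$ is bounded, so $\chi_{n+1}$ is bounded uniformly in $z$. With $z_k=b_k^2(\log k)^{-\vartheta}$,

$$1+\chi_{k+1}\le e^{\eta_k}(1+e^{-z_k}\chi_k).$$

As $\eta_k/z_k\to0$, this gives $\chi_{k+1}\le e^{-z_k/2}\chi_k+2\eta_k$ for large $k$. Since also $z_k\to0$ and $\sum z_k=\infty$, we conclude that $\chi_k\to0$, uniformly in $z$. The total variation distance to $\tilde\pi_k$ is at most $\chi_k^{1/2}$. □

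## 4. General boundedness criterion.

We now control the probability of leaving a large ball, under the following condition.

**(A3)** There are $R_0,c_0>0$ such that $\langle\nabla U(x),x\rangle\ge c_0|x|$ for $|x|\ge R_0$, and $\nabla U$ is bounded on bounded subsets of $\{|x|\ge R_0\}$.

**THEOREM 3.** *Assume* (A1)–(A3) *and* (2.3).

(i) *If $p\ge d$ and $\{X_k\}$ is tight, then $\|\mathcal L(X_k)-\pi_k\|\to0$. The convergence is uniform over any uniformly tight family of such sequences with common constants in* (2.2).

(ii) *Let $\mu$ be an absolutely continuous probability measure. Let $X^{(n)}$ be the algorithm started at index $n$ with law $\mu$, the constants in* (2.2) *being independent of $n$. Then, in every dimension,*

$$\lim_{n\to\infty}\limsup_{k\to\infty}\|\mathcal L(X^{(n)}_k)-\pi_k\|=0 .$$

(iii) *Suppose that $U$ is $C^2$, and require in* (A2) *only that $W_k$ be independent of $\mathcal F_k$. If $\{X_k\}$ is tight, then $Ef(X_k)-\pi_k(f)\to0$ for every bounded continuous $f$, with the same uniformity as in* (i).

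The proof rests on one lemma. Given $n$ and $R$, let

$$\tau=\inf\{k\ge n:|X_k|>R\},\qquad\sigma=\inf\{k\ge n:a_k|\nabla U(X_k)|>1\}.$$

**LEMMA 6.** *Assume* (A3) *and* (2.2) *with $\alpha>-1$ and $\beta>0$, and let $W_k$ be independent of $\mathcal F_k$. For every $r$ there is an $R$ such that*

$$P\{|X_n|\le r,\ \tau<\infty,\ \tau\le\sigma\}\to0\qquad\text{as }n\to\infty,$$

*uniformly over algorithms with common constants in* (2.2).

*Proof.* Assume $r\ge\max(R_0,1)$. Put $x=2B/(c_0A)$ and $R=r+2x+c_0A+4$. Let $e_k=X_k/|X_k|$, or a fixed unit vector if $X_k=0$. The variables $N_k=\langle e_k,W_k\rangle$ are independent and standard Gaussian.

For $|z|\ge1$ we have $|z+y|\le|z|+\langle z/|z|,y\rangle+|y|^2/2$. Hence, if $k$ is large and $r\le|X_k|\le R$,

$$|X_{k+1}|-|X_k|\le b_kN_k-\tfrac12c_0a_k+\zeta_k, \tag{4.1}$$

where

$$\zeta_k=\Big(-a_k\langle e_k,\xi_k\rangle+2a_k^2|\nabla U(X_k)|^2+2a_k^2|\xi_k|^2+2b_k^2(|W_k|^2-d)\Big)1_{\{r\le|X_k|\le R\}} .$$

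The series of $a_k^{2+\alpha}$, $a_k^{1+\beta}$, $a_k^2$, and $b_k^4$ converge. By Doob's and Markov's inequalities, with probability tending to one, for all $l\ge j\ge n$,

$$\sum_{k=j}^l\zeta_k\le1,\qquad a_j|\xi_j|1_{\{|X_j|\le R\}}+b_j|W_j|\le1 .$$

For either sign, the exponential supermartingale inequality gives

$$P\Big\{\sup_{l\ge j}\sum_{k=j}^l\big(\pm b_kN_k-\tfrac12c_0a_k\big)>x\Big\}\le e^{-c_0\lambda_jx}=(\log j)^{-2}.$$

The sum of these bounds over $j=n,2n,4n,\dots$ tends to zero. Between consecutive such indices, $\sum a_k\le A$. Taking differences of partial sums, we conclude that with probability tending to one

$$\sum_{k=j}^l\big(b_kN_k-\tfrac12c_0a_k\big)\le2x+c_0A\qquad\text{for all }l\ge j\ge n .$$

Suppose all these bounds hold and the event in the lemma occurs. Let $j-1$ be the last index before $\tau$ with $|X_{j-1}|\le r$. Then $|X_j|\le r+2$, and (4.1) gives $|X_\tau|\le r+3+2x+c_0A<R$. This is a contradiction. □

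*Proof of Theorem 3.* Fix $\varepsilon>0$. Choose $r$ with $P\{|X_n|>r\}\le\varepsilon$ for all $n$, where in (ii) $X$ means $X^{(n)}$. Take $R$ from Lemma 6. Then, as $n\to\infty$,

$$P(\Omega_{n,R}^c)\le\varepsilon+P\{\sigma<\tau\}+o(1). \tag{4.2}$$

(i) The density of $X_k$ is at most $b_{k-1}^{-d}$, and $\{|z|\le R:a_k|\nabla U(z)|>1\}$ has measure at most $ca_k^p$. Since $p\ge d$ and $p>2$, we have $p-d/2>1$. Thus

$$P\{\sigma<\tau\}\le c\sum_{k\ge n}a_k^pb_{k-1}^{-d}\to0 .$$

The assertion follows from (4.2), (2.5), and (2.4), all of which are uniform over the family.

(ii) Apply the second assertion of Lemma 1 to $\hat X$. It gives $P\{\sigma<\tau\}\le\mu(\Lambda_n)+cn^{-\kappa}$. By absolute continuity, $\mu(\Lambda_n)\to0$. Now use (4.2) and Theorem 2(ii).

(iii) Here $\nabla U$ is locally bounded, so $P(\Omega_{n,R}^c)\le2\varepsilon$ for large $n$. We remove the dependence between $\xi_k$ and $W_k$ by a change of variables. Put

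$$\Xi_k=\frac1k\sum_{j=n}^{k-1}(j+1)a_j\hat\xi_j,\qquad\tilde X_k=X_k+\Xi_k .$$

With $\delta$ as in §3, summation by parts gives

$$|\Xi_k|\le4k^{-\delta}\sup_l\Big|\sum_{j=n}^lj^\delta a_j\hat\xi_j\Big|.$$

By (2.2) and Doob's inequality, the supremum tends to zero in probability as $n\to\infty$. So for large $n$, with probability at least $1-3\varepsilon$, we have $|X_k|\le R$ and $|\Xi_k|\le k^{-\delta}$ for all $k\ge n$.

As long as these two bounds hold, $\tilde X$ satisfies (2.1) with errors

$$\tilde\xi_k=\nabla U(X_k)-\nabla U(\tilde X_k)+\frac{\Xi_k}{(k+1)a_k}.$$

These errors are $\mathcal F_k$-measurable and bounded by $ck^{-\delta}$. Set them to zero once either bound fails. The resulting algorithm satisfies (A2) in full, and with probability at least $1-3\varepsilon$ it equals $\tilde X$ and stays in $\{|z|\le R+1\}$. Apply (2.5) and (2.4) to it, with any $p>\max(2,d)$. Uniform continuity of $f$ on that ball completes the proof. □

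*Remark.* Theorem 3(iii) contains Theorem 1. The hypotheses of Theorem 1 imply (A1) for every $p$, (A3), and $\pi_k\to\pi$ weakly. It remains to compare the constants. In [1],

$$C_0=\tfrac32\sup_{x,y}\big(I(x,y)-2U(y)\big),$$

where $x,y$ range over the stationary points. Here $I(x,y)$ is the limit, as $t\to\infty$, of the infimum of $\frac12\int_0^t|\dot\phi+\nabla U(\phi)|^2$ over paths from $x$ to $y$. The inequality $\frac12|\dot\phi+\nabla U(\phi)|^2\ge2\frac d{ds}U(\phi)$ gives $I(x,y)\ge2(\Phi(x,y)-U(x))$. Following the gradient flow to a limit point shows that the supremum defining $c_*$ may also be restricted to stationary points. Hence $C_0\ge3c_*$.

## 5. Failure of convergence for two example algorithms.

We construct a small trap that acts on the discrete iterates, and then place many copies of it. In the first example the iterates find a trap by themselves. In the second the errors carry them to one.

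**THEOREM 4.** *Let $d\ge2$, $1\le p<d$, and $A,B,\varepsilon>0$. Suppose that either* (a) *$p<2$, or* (b) *a number $\alpha<-p/d$ is given. Then there is a function $U$ satisfying* (A1), (A3), *and $2c_*<B/A$, with the following properties.*

(i) *For infinitely many $n$, the algorithm started at index $n$ from the uniform law on $[0,1]^d$ converges, with probability at least $1-\varepsilon$, to a point where $U=2$. In case* (a) *this holds with $\xi_k=0$. In case* (b) *it holds for suitable errors satisfying* (A2) *with the given $\alpha$, and with $\beta>0$ and $L$ independent of $n$.*

(ii) *With $\xi_k=0$ and any initial condition, the algorithm converges with positive probability to a point where $U=2$.*

Part (i) shows that the thresholds $2$ and $-p/d$ in Theorems 2(ii) and 3(ii) cannot be lowered. Part (ii) shows that the condition $p\ge d$ in Theorem 2(i) cannot be weakened.

*Proof.* For $y\in\mathbb R$, let $\psi_0(y)$ be the least $z\in[1,2)$ such that

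$$y+12z\in\mathbb Z,\qquad\operatorname{dist}(y+z,\mathbb Z+\tfrac12)\le\tfrac1{24}.$$

It exists because the first condition leaves twelve equally spaced choices modulo one. Let $\psi=\psi_0-3$ at the points within distance $\frac16\int_0^1\psi_0$ of $\mathbb Z+\frac12$, and let $\psi=\psi_0$ elsewhere. Then $\psi$ is 1-periodic, has mean zero, and satisfies $|\psi|\le2$. Moreover,

$$\begin{aligned}&\operatorname{dist}(y+\psi(y),\mathbb Z+\tfrac12)\le\tfrac1{24},&&\psi\le-1\text{ within distance }\tfrac16\text{ of }\mathbb Z+\tfrac12,\\&y+12\psi(y)\in\mathbb Z,&&\psi\ge1\text{ within distance }\tfrac16\text{ of }\mathbb Z.\end{aligned} \tag{5.1}$$

Thus, after the first step, iterating $y\mapsto y+\psi(y)$ moves to the left, while iterating $y\mapsto y+12\psi(y)$ moves to the right.

For small $r>0$ put

$$y(r)=-\log^3\frac1r,\quad\omega(r)=\Big(\log\log\frac1r\Big)^{-1/2},\quad u(r)=-\omega(r)\int_{1/2}^{y(r)}\psi,\quad\Sigma(r)=\omega(r)y'(r)^2 .$$

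As $r\to0$, we have $u(r)\to0=:u(0)$ and $u'(r)=-\omega(r)y'(r)(\psi(y(r))+o(1))$.

Let $y_k^+$ and $y_k^-$ be the values of $y(r)$ at which $a_k\Sigma(r)$ equals 1 and 12, respectively. The corresponding radii are $k^{-1/2+o(1)}$. At such radii, $-d\log\Sigma/dy$ is of order $\log^{-2}k$. Hence

$$y_k^+-y_k^-\asymp\log^2k,\qquad y_k^\pm-y_{k+1}^\pm\asymp k^{-1}\log^2k. \tag{5.2}$$

Put $\ell_k=\log^{3/2}k$. Define $r_n$ by requiring $y(r_n)$ to be the point of $\mathbb Z+\frac12$ in $[y_n^++3\ell_n,\,y_n^++3\ell_n+1)$. The *trap of index $n$* is the ball $\{|x|<r_n\}$ together with the continuous function $u_n(x)=u(|x|)1_{\{|x|<r_n\}}$. Since $|u'(r)|\le cr^{-1}\log^2(1/r)$,

$$\|u_n\|_\infty\to0,\qquad\int|\nabla u_n|^p\le n^{-(d-p)/2+o(1)}. \tag{5.3}$$

The *shell* of the trap is the part where $y(|x|)\ge y(r_n)-\frac16$. Its thickness $\theta_n$ satisfies $\theta_n/b_n\to\infty$, because $b_n^2y'^2=a_n\Sigma/(\lambda_n\omega)\to0$ there. Let $n'=\lfloor n+n/\log n\rfloor$.

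**CLAIM 1.** *Suppose that $n\le l\le n'$, that $X_l$ lies in the shell, and that from index $l$ on the algorithm uses $\nabla u_n$ with zero errors. With probability $1-o(1)$, uniformly in $l$ and $X_l$, it stays in the trap and converges to the center.*

*Proof.* Write $y_k=y(|X_k|)$ and $\Theta_k=1+|W_k|$. Call $|y-y_k^+|\le4\ell_k$ the upper zone and $|y-y_k^-|\le4\ell_k$ the lower zone.

Suppose that $X_k$ is in the trap, that $y_k$ lies in or between the zones, and that $|W_k|\le2\ell_k$. Then $|X_{k+1}|$ differs from $|X_k|-a_ku'(|X_k|)$ by at most $b_k|W_k|$. The relative change in $|X_k|$ is $O(\ell_k/\log^2k)=o(1)$, so $y'$ varies by a factor $1+o(1)$ over the step. Consequently

$$|y_{k+1}-y_k-\sigma_k\psi(y_k)|\le\epsilon\,\Theta_k, \tag{5.4}$$

where $0<\sigma_k\le13$ and $\epsilon=\epsilon_n\to0$. We may take $\sigma_k=1$ in the upper zone and $\sigma_k=12$ in the lower zone. Distinguishing whether $\epsilon\Theta_k\le1/8$, we obtain from (5.1)

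$$\begin{aligned}\psi(y_{k+1})&\le-1+24\epsilon\Theta_k&&\text{if $y_k$ is in the upper zone},\\ \psi(y_{k+1})&\ge1-24\epsilon\Theta_k&&\text{if $y_k$ is in the lower zone}.\end{aligned} \tag{5.5}$$

Let $c_d=1+\log Ee^{\Theta_k}$. By the strong law and the exponential Chebyshev inequality, with probability $1-o(1)$,

$$\sum_{i=l}^{k-1}\Theta_i\le\epsilon^{-1/2}(k-l),\qquad\sum_{i=j}^{k-1}\Theta_i\le c_d(k-j)+\ell_j\qquad(k>j\ge l).$$

We work on this event. On it $|W_k|\le2\ell_k$, and each step described by (5.4) has length at most $\ell_k/4$.

By (5.2), the interval $[y_k^+,y(r_n))$ lies in the upper zone for $n\le k\le n'+10\ell_n$. Also $\psi(y_l)\le-1$. Until the first index with $y_k\le y_k^+$, induction using (5.4) and (5.5) gives

$$y_k-y_l\le-(1-25\sqrt\epsilon)(k-l).$$

So the process stays in the trap and reaches $[y_k^-,y_k^+]$ within $10\ell_n$ steps.

We show that from then on $y_k^--2\ell_k\le y_k\le y_k^++2\ell_k$. This range lies inside the trap, since $y_k^++2\ell_k$ is decreasing. Suppose the first violation occurs at $k$, on the upper side. Let $j,\dots,k$ be the maximal run of indices ending at $k$ with $y_i>y_i^+$. Then $y_j\le y_j^++\ell_j/2$, and (5.4) and (5.5) give

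$$y_k-y_j\le3-(k-j)+25\epsilon\big(c_d(k-j)+\ell_j\big).$$

Since $y_j^+-y_k^+\le(k-j)/2$, it follows that $y_k\le y_k^++\ell_k$, a contradiction.

On the lower side the corresponding run has $y_j\ge y_j^--\ell_j/2$ and

$$y_k-y_j\ge-36+12(k-j)-289\epsilon\big(c_d(k-j)+\ell_j\big).$$

Since $y_k^-\le y_j^-$, this is again a contradiction. Therefore $y_k\to-\infty$, which proves the claim. □

Now place traps of index $n$ at all points of the lattice $s_n\mathbb Z^d$, where

$$s_n=n^{-(d-p)/(2d)+\eta},\qquad0<\eta<\frac{d-p}{2d}.$$

We also require $\eta d<1-p/2$ in case (a), and $p/d+2\eta<-\alpha$ in case (b). Since $r_n/s_n\to0$, the traps are disjoint and occupy a vanishing fraction of the volume. By (5.3), the sum of those centered in $[0,1]^d$ tends to zero in $W^{1,p}$.

**CLAIM 2.** *Start the algorithm for this periodic function at index $n$, outside the traps. With errors as permitted in Theorem* 4(i), *the following holds with probability $1-o(1)$, uniformly in the starting point. The first entrance into a trap occurs by index $n'$ and lands in a shell, and until then the process stays within $\frac12(\log n)^{-1/4}$ of its starting point.*

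*Proof.* Consider a Gaussian step from a point $x$ outside the traps. The core of a trap is the ball left after removing the shell. Translating the core a distance $\theta_n$ toward $x$ keeps it inside the trap, and decreases the squared distance of each of its points from $x$ by at least $\theta_n^2$. The probability of landing in the core is thus at most $e^{-\theta_n^2/(2b_n^2)}$ times that of landing in the trap. Summing over traps and steps, we see that the probability of a first entrance by such a step into a core is $o(1)$.

In case (a), the process is a Gaussian walk until it enters a trap. Let $K=\lceil(s_n/b_n)^2\rceil$, and consider the ball of radius $b_n<r_n$ about the nearest lattice point. In $2K$ steps a free walk makes on average at least $cK^{1-d/2}$ visits to this ball. Given one visit, it makes on average at most $1+c\sum_{i\le2K}i^{-d/2}\le c\log n$ visits. So each group of $2K$ steps produces an entrance with conditional probability at least $cK^{1-d/2}/\log n$. The product of this bound with the number of groups before $n'$ is of order

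$$nK^{-d/2}/\log^2n=n^{1-p/2-\eta d+o(1)}\to\infty .$$

Hence an entrance occurs by $n'$ with probability $1-o(1)$.

In case (b), at each index $k<n'$ before the entrance, toss an independent coin with success probability $(\log^2n)/n$. On success, let $-a_k\xi_k$ be the vector from $X_k$ to a nearest point on the middle sphere of a shell. In all other cases let $\xi_k=0$. Then $|\xi_k|\le cns_n$, so for large $n$ and a fixed small $\beta>0$,

$$E\{|\xi_k|^2\mid\mathcal F_k\}\le cns_n^2\log^2n\le a_k^\alpha,\qquad|E\{\xi_k\mid\mathcal F_k\}|\le cs_n\log^2n\le a_k^\beta .$$

With probability $1-o(1)$, an entrance or a success occurs before $n'$. The first success lands in a shell with probability $1-o(1)$, because $\theta_n/b_n\to\infty$.

In both cases the Gaussian steps before $n'$ have total variance $O(1/\log n)$, and the jump in case (b) has length $O(s_n)$. Doob's inequality gives the bound on the displacement. □

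It remains to assemble $U$. Take $x^*\notin[-1,2]^d$. Let $U_0$ be a smooth nondecreasing function of $|x-x^*|$ that vanishes only at $x^*$, equals 2 on $[-1,2]^d$, and equals $|x-x^*|^2$ far out. Its critical depth is zero.

We choose indices $n_1<n_2<\cdots$ inductively. Level $j$ consists of those traps of index $n_j$, centered in $s_{n_j}\mathbb Z^d\cap[0,1]^d$, that meet no trap of an earlier level. Take $n_j$ so large that the following hold.

- The sum of the functions of level $j$ has supremum norm at most $2^{-j}\min(1,B/(7A))$ and $W^{1,p}$ norm at most $2^{-j}$.
- The volume of level $j$ is at most $2^{-j}\varepsilon/4$. For $j>1$ it is also at most $2^{-j}b_{2n_{j-1}}^d/n_{j-1}$.
- The points within $(\log n_j)^{-1/4}$ of an earlier trap, or of the boundary of $[0,1]^d$, have total volume at most $\varepsilon/2$.

Let $U$ be the sum of $U_0$ and all levels. It satisfies (A1) and (A3), and $c_*\le3\|U-U_0\|_\infty<B/(2A)$.

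Start the algorithm of Claim 2 at index $n_j$ from the uniform law on $[0,1]^d$. With probability at least $1-\varepsilon/2-o(1)$, the starting point lies outside its traps and outside the set in the third condition. The iterates with $n_j\le k<2n_j$ have densities at most $b_{2n_j}^{-d}$. By the second condition, they meet a later level with probability at most $2^{-j}$.

Outside these exceptional events and those of Claims 1 and 2, this algorithm coincides forever with the algorithm for $U$. It converges to the center of a trap, where $U=2$. This proves (i) for $n=n_j$ with $j$ large.

For (ii), note that $X_{n_j}$ has an everywhere positive density. It therefore lies in a shell of level $j$ with positive probability, and Claim 1 applies for large $j$. □

The results above do not decide the endpoint $p=2$, which for $d=2$ is also the critical exponent, or the endpoint $\alpha=-p/d$. The case $d=1$, $p\le2$ is not treated.
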